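# The Dynamic Programming Expansion of the 4-Exchange Neighborhood Has a Polylogarithmic Locality Gap for the Symmetric Metric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ergun and Orlin enlarge a neighborhood for the traveling salesman problem by collecting the Held-Karp states through which its tours pass, and then admitting every tour that uses only these states. We ask whether this *dynamic programming expansion* improves the worst local optimum. For symmetric distances that satisfy the triangle inequality, it does. The worst local optimum of the 4-exchange neighborhood is known to cost $\Theta(n^{1/4})$ times the optimum. We prove that after expansion the ratio is $O(\log^3 n)$. For each fixed even $k\ge 6$, the expansion of the $k$-exchange neighborhood also has ratio $O((\log n)^{1+6/(k-4)}\log\log n)$. From any initial tour, moving repeatedly to a best neighbor attains these guarantees within $O(n\log n)$ iterations, each taking polynomial time. We prove upper bounds only.

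**Subject classifications:**

Traveling Salesman: Worst-case quality of local optima.

Dynamic Programming: Restrictions of the Held-Karp recursion.

## Section 1. Introduction

A neighborhood for an optimization problem is useful when it can be searched quickly and its local optima are good. The *locality gap* measures the second property. It is the supremum, over instances of a given size, of the cost of a local optimum divided by the optimal cost. We study it for the metric traveling salesman problem (TSP), in which distances are symmetric and satisfy the triangle inequality.

Dynamic programming can search many exponentially large TSP neighborhoods in polynomial time; see Deĭneko and Woeginger (2000). Ergun and Orlin (2003) gave a mechanical way of producing such neighborhoods. One starts with a neighborhood of polynomial size, records the states of the Held and Karp (1962) dynamic program that its tours use, and solves the dynamic program over those states. The tours searched in this way form the *dynamic programming expansion*. They identified the expansion of the 2-exchange neighborhood, and left undecided whether the operation is a curiosity or a useful method.

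A larger neighborhood need not have better local optima. For example, compounding independent 2-exchanges gives exponentially many neighbors, but the savings of such moves add up, and so every 2-exchange local optimum survives. This suggests a test for the expansion: *does it reduce the locality gap?*

Much is known about the exchange neighborhoods before expansion. The gap of the 2-exchange neighborhood is $\sqrt{n/2}$ (Hougardy, Zaiser, and Zhong 2020). For fixed $k$, Chandra, Karloff, and Tovey (1999) proved a lower bound of $\Omega(n^{1/(2k)})$ for $k$-exchanges. Zhong (2021) proved an upper bound of $O(n^{1/k})$, extended it to a parameterized Lin-Kernighan algorithm, and showed that it is tight for $k$-exchanges when $k=3,4,6$. These are the best published guarantees that we know for polynomially searchable neighborhoods defined without reference to the distances.

Our contributions, all for the metric TSP, are as follows.

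1. The expansion of the 4-exchange neighborhood has locality gap $O(\log^3 n)$. Expanding once at $k=4$ therefore does more than raising $k$ to any constant.
2. For fixed even $k\ge6$, the expansion of the $k$-exchange neighborhood has locality gap $O((\log n)^{1+6/(k-4)}\log\log n)$. Hence, for every $\eta>0$, some polynomial-size restriction of the Held-Karp dynamic program has gap $O(\log^{1+\eta}n)$.
3. Best-improvement search reaches these guarantees in $O(n\log n)$ iterations, whether or not it has arrived at a local optimum.

The improving moves have a simple description. Suppose that two long edges of the tour end near each other. The 2-exchange that deletes them adds one short edge and one long edge, and may save nothing. But if some other portion of the tour happens to run between the ends of the long new edge, it can be used in place of that edge. We do this for many 2-exchanges at once, taking the portions consecutively from a single stretch of the tour. Every exchange then saves a fixed amount, and we pay only once to close the hole left by the stretch. The main work is to show that every long tour admits such a move.

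We use several ideas from earlier work. The auxiliary graph of Section 4 and the reconnection argument of Lemma 1 are adapted from Zhong (2021). The labels of Section 5 follow Seidenberg's (1959) proof of the Erdős-Szekeres theorem on monotone subsequences. Deleting the earliest edges at each vertex is a standard device for edge-ordered graphs; see Kucheriya and Tardos (2022). Section 6 combines ball growing (Awerbuch 1985) with a telescoping sum of volume ratios, as in Fakcharoenphol, Rao, and Talwar (2004).

Section 2 fixes notation, and Section 3 describes a recursively defined neighborhood inside the expansion. Section 4 constructs the moves. Section 5 shows that a graph without the configuration they require is sparse. Section 6 derives the guarantees, and Section 7 concludes.

## Section 2. Definitions and Background

### The Metric Traveling Salesman Problem

There are $n\ge4$ cities with nonnegative symmetric distances $c(i,j)$ satisfying the triangle inequality. We write $c(A)$ for the cost of a tour $A$, and $OPT$ for the minimum cost. Every distance is at most $OPT/2$.

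We describe the neighbors of $T=\langle1,\dots,n\rangle$. The neighbors of any other tour are obtained by labeling the cities with their positions in that tour. For $1\le e<n$, *edge $e$* of $T$ has *tail* $e$ and *head* $e+1$.

We write $[i,j]$ for an interval of integers, viewed either as a set or as an increasing sequence. Concatenation of sequences is denoted by $\star$, and reversal by $Rev$. Logarithms have base 2, and $L=\lceil\log n\rceil$.

### Exchange Neighborhoods and Their Expansions

Cut $T$ after at most $k$ of its cities. Keep the first segment and the last (possibly empty) segment in place, and reorder and reverse the others arbitrarily. The resulting tours form the *$k$-exchange neighborhood* $N_{EX}(k)$.

The *state* of a sequence beginning with city 1 is $(S,j)$, where $S$ is its set of cities and $j$ is its last city. For a neighborhood $N$, let $V[N]$ be the set of states of the initial subsequences of its tours. The *dynamic programming expansion* $\widehat N$ consists of the tours all of whose initial subsequences have states in $V[N]$.

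Ergun and Orlin (2003, Propositions 3 and 5) show that $N\subseteq\widehat N$, and that a best tour of $\widehat N$ can be found in polynomial time when $N$ has polynomial size. This applies to $N_{EX}(k)$ for every fixed $k$.

## Section 3. A Recursively Defined Neighborhood inside the Expansion

All of our moves belong to the following neighborhood, in which $s\ge2$ is fixed.

**The $s$-Interval Neighborhood $N_s$.**

1. $\langle1\rangle\in N_s^*$.
2. Suppose that $A\in N_s^*$, that $I$ is an interval of cities disjoint from $A$, and that the cities of $A$ and $I$ together form at most $s$ intervals. Then $A\star I\in N_s^*$ and $A\star Rev(I)\in N_s^*$.
3. $N_s$ consists of the members of $N_s^*$ that contain all $n$ cities.

For a set $S$ of cities, let $\partial S$ be the set of $e\in[1,n]$ such that exactly one of $e$ and $e+1$ is in $S$. If $1\in S$ and $S$ has $p$ maximal intervals, then $|\partial S|=2p-1$.

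**Theorem 1.** The neighborhood $N_s$ is contained in $\widehat N_{EX}(2s)$. A best tour of $N_s$ can be found in $O(n^{2s+1})$ time.

**Proof.** Consider an application of Step 2 to a sequence with city set $S$. Since $\partial(S\cup I)$ is the symmetric difference of $\partial S$ and $\partial I$,
$$|\partial S\cup\partial I|=\tfrac12\big(|\partial S|+|\partial I|+|\partial(S\cup I)|\big)\le2s.$$
Cut $T$ after the cities of $\partial S\cup\partial I$. Each segment is contained in $S$, equal to $I$, or disjoint from both. The first segment is contained in $S$, and the last is disjoint from both. Hence some $2s$-exchange visits the segments of $S$ and then visits $I$ in the required direction. Every state met while appending $I$ is thus in $V[N_{EX}(2s)]$. The containment follows by induction.

To search $N_s$, form a state space graph with a node $(S,j)$ whenever $1,j\in S$ and $S$ has at most $s$ maximal intervals. Include an arc for each application of Step 2, and an arc of cost $c(j,1)$ from each node $([1,n],j)$ to a sink. Prefix sums give each arc cost in constant time.

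There are $O(n^{2s})$ nodes with exactly $s$ maximal intervals. Each has $O(n)$ outgoing arcs, because $I$ must adjoin $S$. The other $O(n^{2s-2})$ nodes have $O(n^2)$ outgoing arcs each. The graph is acyclic, so a shortest path from $(\{1\},1)$ to the sink is found in $O(n^{2s+1})$ time. ♦

## Section 4. Compounding Exchanges along a Chain

From now on we fix an integer $m\ge1$, put $\varepsilon=1/(4m)$, and work with $N_{m+1}$. Implied constants may depend on $m$. If $OPT=0$, all tours are optimal, so we scale the distances to make $OPT=1$.

### The Graph of a Length Class

Lay out an optimal tour on a circle of circumference 1. Given $0<\ell\le1/2$, divide the circle into equal half-open arcs, called *cells*, whose length is between $\varepsilon\ell/2$ and $\varepsilon\ell$. Two cities in one cell are at distance at most $\varepsilon\ell$.

The bipartite multigraph $G_\ell$ has a *tail vertex* and a *head vertex* for each cell. Each edge $e\in[1,n-1]$ of $T$ whose length is at least $\ell$ and less than $(1+\varepsilon)\ell$ becomes an edge of $G_\ell$. It joins the tail vertex of the cell of city $e$ to the head vertex of the cell of city $e+1$. Thus the edges of $G_\ell$ are distinct integers. We call smaller edges *earlier*. Two parallel edges count as a cycle.

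**Lemma 1.** If $G_\ell$ has a cycle with at most $2m$ edges, then $N_{m+1}$ contains a tour of cost at most $c(T)-\ell$.

**Proof.** Let $P$ be the edge set of the cycle, with $|P|=2q$. Deleting $P$ from the closed tour leaves $2q$ segments. One of them, the *outer* segment, contains city 1. The others, the *inner* segments, partition the cities $[\min P+1,\max P]$.

Give each deleted edge a *tail port* and a *head port*, located at its two cities. Regard each segment as an edge joining a head port to a tail port. At each vertex of the cycle, join the two corresponding ports by a *connector*. A connector has length at most $\varepsilon\ell$, and joins two ports of the same kind.

Every port meets one segment and one connector, so these form disjoint cycles. Segments change the kind of port and connectors do not. Each cycle therefore has an even number of segments, and there are at most $q$ cycles.

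The segments and the deleted edges together form a connected graph. We can thus connect the cycles by adding two copies each of at most $q-1$ deleted edges. The result is Eulerian. Removing the outer segment from an Euler circuit leaves a walk from city $\min P$ to city $\max P+1$ that traverses each inner segment once. Substitute this walk for the corresponding part of $T$. The change in cost is at most
$$-2q\ell+2q\varepsilon\ell+2(q-1)(1+\varepsilon)\ell=-2\ell+(4q-2)\varepsilon\ell\le-\ell-\varepsilon\ell. \tag{1}$$

Now go directly from the end of each segment to the start of the next. This gives a tour and does not increase the cost. Whenever a segment has been completed, the visited set $S$ either contains all cities or satisfies $\partial S\subseteq P$. So the tour is in $N_{m+1}$. ♦

### Links and Chains

The following definitions apply to any bipartite multigraph whose edges are distinct integers.

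A *link* is a path with an even number of edges, at least 2 and at most $2m$. Its edges may appear in any order.

A *chain with $r$ links* consists of vertices $x_0,\dots,x_r$, links $P_i$ from $x_{i-1}$ to $x_i$ for $1\le i\le r$, and edges $g_i$ incident with $x_i$ for $0\le i\le r$. The edges $g_i$ are the *anchors*. We require three properties.

**Chain Property 1.** Every edge of $P_i$ is earlier than every edge of $P_{i+1}$.

**Chain Property 2.** The sequence $g_0,\dots,g_r$ is strictly increasing or strictly decreasing.

**Chain Property 3.** The anchors are all earlier than every link edge, or all later than every link edge.

**Lemma 2.** Suppose that $G_\ell$ has a chain with $r$ links, and that every city in the cell of $x_0$ is within distance $(r-1)\ell$ of every city in the cell of $x_r$. Then $N_{m+1}$ contains a tour of cost at most $c(T)-\ell$.

**Proof.** The $x_i$ are all tail vertices or all head vertices. Let $z_i$ be the tail of $g_i$ in the first case, and its head in the second. Then city $z_i$ lies in the cell of $x_i$.

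Let $T_i$ be the portion of $T$ between $z_{i-1}$ and $z_i$. By Property 2, these portions divide up the stretch of $T$ between $z_0$ and $z_r$. By Properties 1 and 3, that stretch and the edge intervals $[\min P_i,\max P_i]$ are pairwise edge-disjoint.

Replace the stretch by a direct step between $z_0$ and $z_r$. Then apply the construction of Lemma 1 to each $P_i$, with one change. A link leaves two ports unmatched, one at $x_{i-1}$ and one at $x_i$, and they are of the same kind. Join them by a connector that steps to $z_{i-1}$, follows $T_i$, and steps from $z_i$ to the other port.

Apart from $T_i$ itself, this connector costs at most $2\varepsilon\ell$, which is $\varepsilon\ell$ more than was allowed in (1). Each $T_i$ is removed once and inserted once. We obtain a closed walk of cost at most
$$c(T)+c(z_0,z_r)-r\ell\le c(T)-\ell.$$

We next shorten the walk to a tour. Let
$$Q_i=[\min(g_{i-1},g_i)+1,\ \max(g_{i-1},g_i)].$$
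This interval consists of all cities of $T_i$ except one end. The cities are partitioned into the $Q_i$, the inner segments of the links, and the maximal intervals that remain. The walk traverses each of these intervals in one direction or the other, and it traverses the remaining intervals in their original order. Skip all other visits. The result is a tour $A$ of no greater cost.

Finally, let $S$ be the set visited by $A$ when one of these intervals has just been completed. Suppose that, for some $i$, the tour has reached city $\min P_i$ but not city $\max P_i+1$. The visited $Q_j$ form one interval, and so do the unvisited $Q_j$. By Property 3, the two cities bordering $Q_1\cup\dots\cup Q_r$ are both visited or both unvisited. Hence $\partial S$ consists of some edges of $P_i$ and at most two anchors. Since $|\partial S|$ is odd, $|\partial S|\le2m+1$.

Otherwise, the interval just completed ends at city $\min(g_0,g_r)$ or at city $n$, and $S$ is a single interval. In all cases $S$ has at most $m+1$ maximal intervals, so $A\in N_{m+1}$. ♦

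## Section 5. Ordered Graphs without Long Chains

In this section, $G=(V,E)$ is a bipartite graph whose edges are distinct integers in $[1,n-1]$. We assume that $G$ has no cycle with at most $2m$ edges and no chain with $r$ links. We will bound $|E|$ by a multiple of $|V|$. By repeatedly deleting vertices of degree at most 1, we may assume that all degrees are at least 2.

### Ranges and Colors

A *dyadic interval of level $j$* is a set $[i2^j,(i+1)2^j-1]\subseteq[0,2^L-1]$ with $i$ an integer. Two dyadic intervals that meet are nested, and they are equal if they have the same level.

The *home* $H(v)$ of a vertex $v$ is the smallest dyadic interval containing all edges at $v$. Both halves of $H(v)$ contain an edge at $v$. For each half $K$, fix an edge $g_K(v)$ at $v$ in the *other* half.

A *$K$-chain* is a chain whose link edges lie in $K$, whose vertices $x_i$ all have $K$ as a half of their home, and whose anchors are the edges $g_K(x_i)$. Property 3 is then automatic. A $K$-chain is *rising* if its anchors increase, and *falling* if they decrease. A single vertex counts as a chain of both kinds with no links.

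For $t$ in a half $K$ of $H(v)$, let $h^+(v,t)$ be the largest number of links in a rising $K$-chain that ends at $v$ and has all link edges at most $t$. Define $h^-(v,t)$ in the same way for falling chains. On each half, these functions are nondecreasing and take values in $[0,r-1]$.

Call $t$ a *jump* of $v$ if either value would decrease when "at most $t$" is replaced by "less than $t$". A *range* of $v$ is a maximal interval that lies in one half of $H(v)$ and contains no jump. Each half has at most $2r-2$ jumps. So each vertex has at most $4r$ jumps and at most $4r$ ranges.

For a range $R$ of $v$, let $K(R)$ be the half of $H(v)$ containing it. The *color* of $R$ consists of the level of $K(R)$ and the constant values of $h^+$ and $h^-$ on $R$. There are at most $Lr^2$ colors.

**Lemma 3.** Let $R$ and $R'$ be ranges of $x$ and $x'$ with the same color and with $K(R)=K(R')$. Then no link from $x$ to $x'$ has all its edges in $[\min R,\max R']$.

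**Proof.** Suppose that there is such a link, and put $K=K(R)$. The vertices $x$ and $x'$ are distinct and on the same side, so $g_K(x)\ne g_K(x')$.

Suppose that $g_K(x)<g_K(x')$. Since $\min R$ is not a jump, some rising $K$-chain ends at $x$, has $h^+(x,\min R)$ links, and uses only link edges earlier than $\min R$. Appending the given link shows that
$$h^+(x',\max R')>h^+(x,\min R).$$
This contradicts the equality of colors. If $g_K(x)>g_K(x')$, the same argument applies to $h^-$. ♦

An edge is *regular* if it is not a jump of either end. A regular edge lies in a range of each end, and at most $4r|V|$ edges are not regular.

### Links with Two Edges

**Lemma 4.** If $m=1$, then $|E|\le6Lr^2|V|$.

**Proof.** The homes of the two ends of an edge are nested. Assign each regular edge $xy$ to an end $y$ with $H(y)\subseteq H(x)$, and give it the color of the range of $x$ that contains it.

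Suppose that three edges assigned to $y$ have the same color. The homes of their other ends have the same level and contain $H(y)$, so they coincide. Two of the three edges, say $e=xy$ and $e'=x'y$ with $e<e'$, lie in the same half of this home. They form a link from $x$ to $x'$ that contradicts Lemma 3.

Thus at most $2Lr^2$ edges are assigned to each vertex, and $|E|\le(2Lr^2+4r)|V|$. ♦

### Longer Links

Lemma 4 finds two ranges of the same color among the neighbors of one vertex. With longer links we can look among the leaves of a tree, so that a much smaller degree suffices. The difficulty is to keep the edges of the tree within the interval required by Lemma 3.

**Lemma 5.** Suppose that $m\ge2$, and let $D=\lfloor(Lr^2)^{1/(m-1)}\rfloor+1$. Then
$$|E|\le\big(4r+64mrD(\log L+2)\big)|V|.$$

**Proof.** Split each range with at least two elements at the middle of the smallest dyadic interval containing it. Call the resulting parts, and the ranges with one element, *slots*. A slot $a$ inherits a vertex, a color, and a half $K(a)$ from its range. It is an initial or final part of a dyadic interval $J(a)\subseteq K(a)$. Fix this interval and this designation, and let $\lambda(a)$ be the level of $J(a)$.

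Let $G'$ be the bipartite graph on the slots in which each regular edge joins the two slots of its ends that contain it. It has $n'\le8r|V|$ vertices. A trail of $G'$ is also a trail of $G$. So $G'$ has no cycle with at most $2m$ edges, and its links are links of $G$. Lemma 3 gives the following property.

$(*)$ If slots $a,a'$ have the same color and $K(a)$ meets $K(a')$, then no link of $G'$ between them has all its edges in $[\min a,\max a']$.

Suppose that the stated bound fails. Then $G'$ has more than $8mD(\log L+2)n'$ edges. We derive a contradiction to $(*)$ in three steps.

*Step 1. Orienting the edges.* The intervals $J$ of the two ends of an edge are nested. Call the end with the larger interval *upper* and the other end *lower*, breaking ties arbitrarily. Classify the edges by the side of the upper end, and by whether that end is an initial or final part. Keep the largest of the four classes.

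All upper slots are now on one side, and all lower slots are on the other. The reflection $t\mapsto2^L-1-t$ preserves dyadic intervals and property $(*)$. We may therefore assume that each upper slot $a$ is a final part of $J(a)$.

For a lower slot $b$, consider the dyadic intervals that contain $J(b)$ and are contained in some neighbor of $b$. If there are any, let $\theta(b)$ be the level of the largest, let $a^*(b)$ be a neighbor containing it, and *mark* the edge from $b$ to $a^*(b)$. If there are none, put $\theta(b)=\lambda(b)-1$.

*Step 2. Confining each component to a window.* Let $e$ have upper end $a$ and lower end $b$. Call $e$ *low* if $\lambda(a)\le\theta(b)$, and *high* otherwise. Define a nonempty interval of levels by
$$\Lambda(e)=\begin{cases}[\lambda(a),\theta(b)]&\text{if }e\text{ is low},\\ [\theta(b)+1,\lambda(a)]&\text{if }e\text{ is high}.\end{cases}$$
One endpoint of $\Lambda(e)$ depends only on $a$, and the other only on $b$.

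If $0\in\Lambda(e)$, put $\tau(e)=0$ and say that $e$ has type $\infty$. Otherwise, the type of $e$ is the largest $i$ such that $\Lambda(e)$ contains a multiple of $2^i$. This multiple is unique, and we call it $\tau(e)$. There are at most $\log L+2$ types.

Keep a largest set of edges that have the same type and are all low or all high. More than $mDn'$ edges remain. The type and either endpoint of $\Lambda(e)$ determine $\tau(e)$. Hence adjacent remaining edges have the same value of $\tau$.

Let the *window* $W(e)$ be the dyadic interval of level $\tau(e)$ containing $e$. In both cases $\tau(e)\ge\lambda(b)$, so $J(b)\subseteq W(e)$. In addition:

- If $e$ is low, then $J(a)\subseteq W(e)\subseteq a^*(b)$.
- If $e$ is high, then $W(e)\subseteq J(a)$. Since $\tau(e)>\theta(b)$, the window is not contained in $a$. But it meets $a$, which is a final part of $J(a)$. Therefore $\min a\in W(e)$ and $\max W(e)\le\max a$.

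In either case, $W(e)$ contains both $\min a$ and $\min b$. Adjacent remaining edges thus have the same window. All edges of a connected component therefore share one window.

*Step 3. Growing a tree.* Delete the marked edges, of which there are at most $n'$, and call the remaining graph $F_0$. Obtain $F_{i+1}$ from $F_i$ by simultaneously deleting the $D$ earliest edges at every vertex, or all its edges if it has fewer. Each round deletes at most $Dn'$ edges, so $F_{m-1}$ contains an edge. Let $W$ be its window.

An edge of $F_{i+1}$ has $D$ earlier edges of $F_i$ at each of its ends. From either end of our edge, there are consequently at least $D^{m-1}>Lr^2$ trails of $F_0$ with $m-1$ strictly decreasing edges. All these edges lie in $W$.

If the edges are high, choose the starting end so that the trails finish at upper slots. If they are low, choose it so that the trails finish at lower slots, and extend each trail by the marked edge of its last slot $b$. That edge lies in $J(b)\subseteq W$.

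We now have more than $Lr^2$ trails with a common start and a common length of at most $m$. The union of any two is a forest, because $G'$ has no cycle with at most $2m$ edges. So their final slots are distinct, and two of these slots, $a$ and $a'$, have the same color. By Step 2, both $K(a)$ and $K(a')$ contain $W$. Removing the common initial portion of the two trails leaves a link between $a$ and $a'$ with all edges in $W$.

In the low case, both slots contain $W$, which contradicts $(*)$. In the high case, the earliest edge of the link is the last edge of one of the two trails, say the one ending at $a$. This edge lies in the slot $a$, so every edge of the link is at least $\min a$. Every edge is also at most $\max W\le\max a'$. This again contradicts $(*)$. ♦

Let $f(r)$ denote the coefficient of $|V|$ in Lemma 4 if $m=1$, and in Lemma 5 if $m\ge2$. This function is nondecreasing, and
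$$f(r)=\begin{cases}6Lr^2&\text{if }m=1,\\ O\big(r\,(Lr^2)^{1/(m-1)}\log L\big)&\text{if }m\ge2.\end{cases} \tag{2}$$

## Section 6. The Locality Gap of the Dynamic Programming Expansion

If $T$ has no good move, the preceding lemmas show that $G_\ell$ is sparse on every set of small diameter. Vertices of large degree then force balls to grow quickly. We bound the total amount of such growth over all length classes together.

### Adding Up the Length Classes

Put $\delta=c(T)/(4n)$. Throughout this subsection we assume that
$$c(T)\ge4,\quad\text{and no tour of }N_{m+1}\text{ has cost at most }c(T)-\delta. \tag{3}$$
Let $\mathcal L$ be the set of numbers $\delta(1+\varepsilon)^i$, with $i\ge0$ an integer, that are at most $1/2$. Since $\delta\ge1/n$ and $(1+\varepsilon)^{4m}\ge2$, we have $|\mathcal L|=O(L)$.

Extend the distances to the whole circle by taking shortest routes along its arcs and along direct connections between cities. Distances between cities do not change. Let $B(z,\rho)$ be the set of points of the circle within distance $\rho$ of $z$, let $\mu$ denote arc length, and put
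$$\Phi(\rho)=\int\log\mu(B(z,\rho))\,d\mu(z).$$
The function $\Phi$ is nondecreasing, and $-L\le\Phi(\rho)\le0$ for $\rho\ge1/n$.

For $\ell\in\mathcal L$ and an integer $r\ge1$, let $\Gamma_{\ell,r}$ be the largest subgraph of $G_\ell$ with minimum degree at least $4f(11r)$. It is obtained by repeatedly deleting vertices of smaller degree, and may be empty. Let $Z_{\ell,r}$ be the union of the cells of its vertices.

**Lemma 6.** Under assumption (3), $\Gamma_{\ell,r}$ is empty when $r>L+1$. Moreover, for every $r\ge1$,
$$\sum_{\ell\in\mathcal L}\mu(Z_{\ell,r})=O(L/r).$$

**Proof.** Fix $\ell$ and $r$, and write $Z=Z_{\ell,r}$ and $\rho=r\ell$. For $z\in Z$ and $0\le j\le r$, let $U_j$ be the set of vertices of $\Gamma_{\ell,r}$ whose cells meet $B(z,2\rho+2j\ell)$.

These cells all lie in $B(z,5\rho)$, which has diameter at most $10r\ell\le(11r-1)\ell$. Since $\ell\ge\delta$, assumption (3) and Lemmas 1 and 2 show that the subgraph induced by $U_j$ has no cycle with at most $2m$ edges and no chain with $11r$ links. It therefore has at most $f(11r)|U_j|$ edges.

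For $j<r$, every neighbor of $U_j$ in $\Gamma_{\ell,r}$ lies in $U_{j+1}$, because $\varepsilon\ell+(1+\varepsilon)\ell\le2\ell$. By the minimum degree, $U_{j+1}$ induces at least $2f(11r)|U_j|$ edges. Thus $|U_{j+1}|\ge2|U_j|$.

Since $U_0$ is nonempty and $|U_r|\le2n$, we get $r\le L+1$ whenever $Z$ is nonempty. The cells have equal length and each carries at most two vertices, so we also get
$$\mu(B(z,5\rho))\ge2^{r-1}\mu(Z\cap B(z,2\rho))\quad\text{for all }z\in Z. \tag{4}$$

For $z\in Z$, put
$$u(z)=\frac{\mu(B(z,\rho))}{\mu(Z\cap B(z,2\rho))}.$$
If $z\in B(w,\rho)$, then $B(w,\rho)\subseteq B(z,2\rho)$. Changing the order of integration therefore gives
$$\int_Zu\,d\mu=\int\left(\int_{Z\cap B(w,\rho)}\frac{d\mu(z)}{\mu(Z\cap B(z,2\rho))}\right)d\mu(w)\le1.$$
Using (4) and the inequality $\log u\le u$, we obtain
$$\Phi(5\rho)-\Phi(\rho)\ge\int_Z\log\frac{\mu(B(z,5\rho))}{\mu(B(z,\rho))}\,d\mu(z)\ge(r-1)\mu(Z)-1.$$
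Hence
$$r\,\mu(Z_{\ell,r})\le2+\Phi(5r\ell)-\Phi(r\ell).$$

Sum this inequality over $\ell\in\mathcal L$. Since $5<(1+\varepsilon)^{12m}$, any radius lies between $r\ell$ and $5r\ell$ for at most $12m$ values of $\ell$. The sum of the right sides is thus at most $2|\mathcal L|+12mL=O(L)$. ♦

### The Guarantees

Define
$$\gamma_2(n)=\log^3n,\qquad \gamma_s(n)=(\log n)^{1+3/(s-2)}\log\log n\quad\text{for }s\ge3.$$

**Theorem 2.** For each fixed $s\ge2$ there is a constant $C_s$ with the following property. In every instance of the symmetric metric TSP, a tour $T$ with $c(T)>C_s\gamma_s(n)\,OPT$ has a neighbor in $N_s$ of cost at most $(1-\frac1{4n})c(T)$.

**Proof.** Take $m=s-1$ and $OPT=1$. It suffices to show that (3) implies $c(T)=O(\gamma_s(n))$.

The edges of $T$ shorter than $\delta$ have total length at most $c(T)/4$. The closing edge $(n,1)$ has length at most $1/2\le c(T)/4$. So the edges of the graphs $G_\ell$, for $\ell\in\mathcal L$, have total length at least $c(T)/2$.

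Fix $\ell$, and let $\alpha$ be the length of its cells. The graph $G_\ell$ has $2/\alpha$ vertices. Reducing it to $\Gamma_{\ell,1}$ therefore deletes at most $8f(11)/\alpha$ edges. Similarly, $\Gamma_{\ell,r}$ has at most $2\mu(Z_{\ell,r})/\alpha$ vertices, and reducing it to $\Gamma_{\ell,2r}$ deletes at most $8f(22r)\mu(Z_{\ell,r})/\alpha$ edges.

Let $r$ run over the powers of two from 1 up to at most $L+1$. By Lemma 6, these reductions delete every edge of $G_\ell$. Each edge has length at most $2\ell\le16m\alpha$. Applying Lemma 6 again,
$$\frac{c(T)}2\le128m\sum_{\ell\in\mathcal L}\Big(f(11)+\sum_rf(22r)\mu(Z_{\ell,r})\Big)=O\Big(L\sum_r\frac{f(22r)}r\Big).$$
By (2), the last sum is bounded by an increasing geometric series. It is $O(L^2)$ if $m=1$, and $O(L^{3/(m-1)}\log L)$ if $m\ge2$. In both cases $c(T)=O(\gamma_s(n))$. ♦

**Theorem 3.** For the symmetric metric TSP, the dynamic programming expansion of the 4-exchange neighborhood has locality gap $O(\log^3n)$. For each fixed even $k\ge6$, the expansion of the $k$-exchange neighborhood has locality gap
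$$O\big((\log n)^{1+6/(k-4)}\log\log n\big).$$
In each case, best-improvement search from any initial tour reaches a tour within the stated factor of $OPT$ after at most $\lceil4n\ln n\rceil$ iterations.

**Proof.** Put $s=k/2$. By Theorem 1, the expansion contains $N_s$. By Theorem 2, no tour of cost greater than $C_s\gamma_s(n)\,OPT$ is locally optimal.

While the cost exceeds this bound, each iteration multiplies it by at most $1-1/(4n)$. The initial cost is at most $n\,OPT/2$, and no tour costs less than $OPT$. This gives the bound on the number of iterations. ♦

Expansion preserves inclusion, so a bound for one value of $k$ holds for all larger values. The proof of Theorem 3 also applies to $N_s$ itself. In particular, the guarantee $O(\log^3n)$ is available at a cost of $O(n^5)$ time per iteration.

## Section 7. Conclusions

We asked whether dynamic programming expansion can improve the worst local optimum of a neighborhood. For the symmetric metric TSP we obtained two answers.

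1. Expansion reduces the locality gap of the 4-exchange neighborhood from $\Theta(n^{1/4})$ to $O(\log^3n)$. The moves responsible may replace an unbounded number of edges, although each of their states already occurs in a single 4-exchange.
2. For fixed $k\ge4$, the gap after expansion is at most $(\log n)^{1+O(1/k)}$, whereas before expansion it is a positive power of $n$.

These results concern local search. As approximation guarantees they are weaker than the factor $3/2$ of Christofides (1976), and we have not tested the neighborhoods computationally.

We have not shown that our exponents are best possible, and the exact order of the gap for a fixed $k\ge4$ remains to be determined. It would also be interesting to know whether the expansion of the 3-exchange neighborhood has a polylogarithmic gap. Our chain moves traverse a reversed segment while a second interval of visited cities is open, and this requires the states of a 4-exchange.
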